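# A streaming algorithm for collections of empirical copulas, and the space-memory they need

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependence in a $d$-dimensional data stream is often described through its pair copulas. Approximating all of them to within $\epsilon$ takes about $d^2/\epsilon$ space-memory if each pair has its own summary, and about $d/\epsilon^2$ if data points are sampled. It is shown here that the true requirement is about $\min\{d^{3/2}/\epsilon,\,d/\epsilon^2\}$. More generally, the optimal number of bits is determined up to an absolute constant factor for every prescribed set of pairs. To this accuracy it depends only on how many pairs each component belongs to. A deterministic one-pass algorithm attains the optimum up to logarithmic factors, and does the same for any collection of $k$-variate margins.

## 1. Introduction

When a data stream is too long to store, questions about it must be answered from a summary built in one pass. Gregory (2018) extended the quantile summary of Greenwald and Khanna (2001) to bivariate empirical copulas. For a stream with $d$ components, he proposed keeping a separate summary for each unconditional pair in a vine. However, the pairs to be used are usually chosen after comparing all candidates (Dißmann et al., 2013). In a stream this means summarising $d(d-1)/2$ copulas.

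This paper asks whether a collection of pair copulas really costs the sum of its parts. It does not, because the pairs are margins of one distribution and cannot vary freely. Suppose that component $j$ belongs to $D_j$ of the required pairs. Then the number of bits needed to store all these copulas to within a small $\epsilon$ is, up to an absolute constant factor,

$$
\frac1{\epsilon^2}\sum_{j=1}^d\Psi\big(\epsilon\sqrt{D_j}\big),\qquad
\Psi(t)=\begin{cases}t\,(2-\ln t)^2,&0<t\le1,\\ 4(1+\ln t),&t\ge1.\end{cases}\tag{1}
$$

In particular, when all pairs are required and $\epsilon\sqrt d$ is small, each pair costs only what a lone copula costs at the cruder accuracy $\epsilon\sqrt d$. The reason is that a shared sample of $\sqrt d/\epsilon$ points already measures regions of mass $\epsilon\sqrt d$ to within about $\epsilon$. Each pair therefore only has to correct the sample at coarser scales.

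The closest earlier results concern the two ends of (1). Wei and Yi (2018) found the order $\epsilon^{-1}\log^2(1/\epsilon)$ for range counting in a single planar point set, apart from the cost of storing coordinates. The second branch of $\Psi$ has the form found by Alon and Klartag (2017) for storing inner products. For binary data, Liberty et al. (2016) showed that in many regimes one cannot substantially beat both sampling and storing every answer. For continuous data, (1) beats both by a factor as large as $\sqrt d$, up to logarithms. It gains the same factor over every weighted subset of the data, and hence over the deterministic samples of Suri et al. (2006), Bagchi et al. (2007) and Karnin and Liberty (2019).

Several tools are borrowed. Repeated halving of buffers goes back to Munro and Paterson (1980), and combining sampling with separate counts of heavy items appears in Estan and Varghese (2002). Bounding entropy by sampling is Maurey's method (Pisier, 1981). The nested partitions in Sec. 5.1 follow Wei and Yi (2018), and the separation argument in Sec. 5.2 follows Halász (1981), Talagrand (1994) and Temlyakov (1995). Fixing some components while varying the others is also the plan of the lower bound of Alon and Klartag (2017).

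Section 2 fixes notation. The algorithm is given in Sec. 3 and analysed in Sec. 4. Section 5 proves (1), and Sec. 6 proves the lower bound for higher dimensional margins. A comparison with existing summaries follows in Sec. 7.

## 2. Copulas

A $d$-copula $C$ is a distribution function on $[0,1]^d$ with uniform univariate margins. Write $C_A$ for its margin on $A\subset\{1,\dots,d\}$. Fix $k\ge2$ and a family $\mathcal G$ of $k$-element sets. Let $D_j$ be the number of sets containing $j$, and discard components with $D_j=0$. Distances are measured by

$$
\max_{A\in\mathcal G}\ \sup_{u\in[0,1]^A}|C_A(u)-C'_A(u)|.
$$

Let $2^{H(\mathcal G,\epsilon)}$ be the least number of arrays of functions $(f_A)_{A\in\mathcal G}$ such that every $d$-copula is within $\epsilon$ of one of them. Also put

$$
W=\sum_{j=1}^d\min\Big\{\frac{\sqrt{D_j}}{\epsilon},\frac1{\epsilon^2}\Big\}.
$$

Throughout, $0<\epsilon\le1/2$, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k$. The function $\Psi$ is continuous, increasing and unbounded, and $\Psi(t)/t$ is decreasing. Rescaling its argument by a constant therefore changes it by at most a constant factor.

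### 2.1. Empirical copulas

Let $x^1,\dots,x^n\in\mathbb R^d$ have no ties in any component, and let $R^i_j$ be the rank of $x^i_j$ within component $j$. The empirical copula has margins

$$
\hat C_A(u)=\frac1n\#\big\{i:R^i_j\le\lceil u_jn\rceil\text{ for all }j\in A\big\}.
$$

Spreading each normalised rank vector over its cube of side $1/n$ gives a copula within $k/n$ of $\hat C$. So $\lceil H(\mathcal G,\epsilon)\rceil$ bits suffice to store all the $\hat C_A$ to within $\epsilon+k/n$.

Conversely, let $n$ exceed a large constant times $\epsilon^{-2}\log(d/\epsilon)$, and put $\delta=\epsilon/(2k+1)$. By Hoeffding's inequality on a grid, every copula has a sample of size $n$ whose $k$-variate distribution functions are accurate to $\delta$. Passing to ranks adds at most $k(\delta+1/n)$, so every copula is within $\epsilon$ of an empirical copula.

A maximal set of copulas more than $4\epsilon$ apart now yields at least $2^{H(\mathcal G,4\epsilon)}$ streams whose empirical copulas are more than $2\epsilon$ apart. Hence

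$$
\text{any summary with error }\epsilon\text{ needs at least }H(\mathcal G,4\epsilon)-1\text{ bits.}\tag{2}
$$

This includes randomised summaries that are correct on all queries with probability $1/2$, since the random bits can be fixed to succeed on half of these streams.

## 3. Collections of copulas for streaming data

The algorithm is given $\mathcal G$ as read-only input, together with an upper bound $\bar n$ on the stream length. Put $L=\log_2(2d\bar n)$. Space-memory means what is retained between updates, and a word holds one data value or $O(L)$ bits. Data values are only copied and compared.

### 3.1. The joint summary

Let $D_A=\min_{j\in A}D_j$. The sets with $D_A\ge\epsilon^{-2}$ form the *top class*. The others are divided into classes $g\le D_A<2g$, for $g=1,2,4,\dots$. Each nonempty class is processed separately and sees only the components occurring in its sets. It stores two things.

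- Buffers $B_0,B_1,\dots$ of data points, shared by the whole class. A point in $B_h$ has weight $2^h$. Each buffer holds fewer than $K$ points between updates.
- Two subsummaries $S_A^+,S_A^-$ for each set $A$ in the class. These receive points of $\mathbb R^A$ with positive integer weights. They return integers $S_A^\pm(z)$ approximating the total weight of the points $\le z$. They are standard summaries with buffer size $K'$, described in Appendix A.2.

Here $K$ and $K'$ are the smallest powers of two with

$$
K\ge cL^{k+2}\frac{\sqrt g}{\epsilon},\qquad K'\ge\frac{cL^{3k+3}}{\epsilon\sqrt g},\tag{3}
$$

where $c$ is a large constant depending on $k$. The top class has no subsummaries. For it, $K$ is the smallest power of two with $K\ge cL^{2k+3}/\epsilon^2$, and we set $g=K$.

### 3.2. Updating the joint summary

#### 3.2.1. Insert

A new data point is placed in $B_0$. While some buffer $B_h$ holds at least $K$ points, $K$ of them are removed and combined.

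#### 3.2.2. Combine

Let $w_{j,1}\le\dots\le w_{j,K}$ be the values of the $K$ points in component $j$, with $w_{j,r}=\infty$ for $r>K$. For $1\le r\le K$, let $b(r)$ be the largest power of two dividing $r$. By binary expansion, $\{1,\dots,s\}$ is the disjoint union of the integer intervals $(r-b(r),r]$ over those $r$ with $r\le s<r+b(r)$ (Fenwick, 1994).

For a set $A$ in the class and $r\in\{1,\dots,K\}^A$, the *cell* $X_{A,r}$ consists of the points whose rank in component $j$ lies in $(r_j-b(r_j),r_j]$ for every $j\in A$. Its *box* is

$$
Z_{A,r}=\prod_{j\in A}\big[w_{j,r_j},\,w_{j,r_j+b(r_j)}\big).
$$

Among the $K$ points, for each $z\in\mathbb R^A$,

$$
\{x:x_A\le z\}=\bigsqcup_{r:\ z\in Z_{A,r}}X_{A,r}.\tag{4}
$$

A combine can only occur if $K\le\bar n$. So the union in (4) has at most $L^k$ terms, and each point lies in at most $L^k$ cells for a given $A$. The operation has three steps.

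1. Give the points signs $\chi=\pm1$, at most half of them positive, such that the sum of signs in every cell $X$ satisfies
$$
|\chi(X)|\lesssim\sqrt{L|X|}.\tag{5}
$$
Appendix A.1 does this deterministically.
2. Move the positive points to $B_{h+1}$ and discard the others.
3. Call a cell *heavy* if it has more than $g$ points. For each heavy cell, record the correction $z\mapsto-2^h\chi(X_{A,r})\mathbf 1(z\in Z_{A,r})$. By inclusion–exclusion, this is a combination of at most $2^k$ functions $\mathbf 1(v\le z)$, where $v$ is a finite corner of the box. Send each corner to $S_A^+$ or $S_A^-$ according to the sign of its coefficient, with weight $2^h|\chi(X_{A,r})|$.

In the top class no cell is heavy, so step 3 is empty.

### 3.3. Querying the joint summary

Let $N_A(z)$ be the number of stream points with $x_A\le z$. Using the class of $A$, estimate it by

$$
\tilde N_A(z)=\sum_h2^h\,\#\{x\in B_h:x_A\le z\}+S_A^+(z)-S_A^-(z).
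$$

Sending all arguments but the $j$th to $+\infty$ gives univariate functions $N_j$ and $\tilde N_j$. If some $u_j=0$, the query returns $0$. Otherwise let $z_j$ be the least value with $\tilde N_j(z_j)\ge\lceil u_jn\rceil$, or $+\infty$ if there is none, and return

$$
\hat C_{S,A}(u)=\tilde N_A(z)/n.
$$

## 4. Error and efficiency analysis

**Theorem 1 (Error bound and size).** *At every time $n\le\bar n$,*

$$
|\hat C_{S,A}(u)-\hat C_A(u)|\le\epsilon\qquad\text{for all }A\in\mathcal G,\ u\in[0,1]^A.
$$

*The joint summary occupies $O(WL^{3k+4})$ words.*

*Proof.* The error has three sources.

*(A) Uncorrected cells.* At most $n/2^h$ points ever enter $B_h$. So there are at most $n/(2^hK)$ combines at level $h$, and at most $L$ levels. Step 2 changes the weighted count at $z$ by $2^h\chi(\{x:x_A\le z\})$. By (4), the corrections cancel this change except for at most $L^k$ cells of size at most $g$. By (5), the total uncancelled change is

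$$
\lesssim\sum_h\frac{n}{2^hK}\,2^hL^k\sqrt{Lg}\le\frac{nL^{k+3/2}\sqrt g}{K}\le\frac{\epsilon n}{\sqrt c}.
$$

*(B) Subsummaries.* A heavy cell has $\sqrt{|X|}\le|X|/\sqrt g$, and the cell sizes for a given $A$ sum to at most $KL^k$. So one combine sends weight $\lesssim2^hKL^{k+1/2}/\sqrt g$ to $S_A^\pm$. Over the whole stream each subsummary receives weight

$$
\omega\lesssim nL^{k+3/2}/\sqrt g.
$$

By Appendix A.2 and (3), its error is $\lesssim L^{2k+1}\omega/K'\lesssim\epsilon n/c$. For large $c$, parts (A) and (B) give $|\tilde N_A-N_A|\le\delta n$ everywhere, with $\delta=\epsilon/(k+1)$.

*(C) Quantiles.* The function $\tilde N_j$ is an integer-valued, right-continuous step function vanishing near $-\infty$. Its left limit at $z_j$ is therefore at most $\lceil u_jn\rceil-1$. As $N_j$ jumps by at most one, $N_j(z_j)\le\lceil u_jn\rceil+\delta n$. The definition of $z_j$ also gives $N_j(z_j)\ge\lceil u_jn\rceil-\delta n$. Hence $|N_A(z)-n\hat C_A(u)|\le k\delta n$, and the total error is at most $(k+1)\delta=\epsilon$.

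For the size, let $p_g=\#\{j:D_j\ge g\}$. Class $g$ involves at most $p_g$ components. Each of its sets contains a component with $g\le D_j<2g$, so it has at most $2gp_g$ sets. It therefore occupies

$$
O(Lp_gK+Lgp_gK')=O\big(L^{3k+4}p_g\sqrt g/\epsilon\big)
$$

words. Summing the geometric series for each component gives $\sum_{g<\epsilon^{-2}}p_g\sqrt g/\epsilon\lesssim W$. The top class uses $O(L^{2k+4}/\epsilon^2)$ words for each component with $D_j\ge\epsilon^{-2}$. ∎

Each update takes time polynomial in this size bound and $|\mathcal G|$.

## 5. The optimal space-memory for pair copulas

In this section $k=2$, so all constants are absolute. Put $\psi(D)=\epsilon^{-2}\Psi(\epsilon\sqrt D)$.

**Theorem 2 (Optimal space-memory).** *For every family $\mathcal G$ of pairs and every $\epsilon\le2^{-28}$,*

$$
H(\mathcal G,\epsilon)\asymp\sum_{j=1}^d\psi(D_j).
$$

*Proof.* The two directions are reduced to Theorems 3 and 4 below.

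*Upper bound.* Define $T_0=1$ and $T_r$ by $\psi(T_r)=2^r\psi(1)$. Let $p_r=\#\{j:D_j\ge T_r\}$. The pairs with $T_r\le D_A<T_{r+1}$ involve at most $p_r$ components and number at most $p_rT_{r+1}$. By Theorem 3 with $D=T_{r+1}$, their entropy is $O(p_r\psi(T_r))$. Taking the product of these covers gives

$$
H(\mathcal G,\epsilon)\lesssim\sum_j\sum_{r:\,T_r\le D_j}\psi(T_r)\le2\sum_j\psi(D_j).
$$

*Lower bound.* This reduction is written for general $k$, for use in Sec. 6. Put each component into a set $P$ independently with probability $1/2$. For $j\in P$ let

$$
\mathcal L_j=\{A\setminus\{j\}:A\in\mathcal G,\ A\cap P=\{j\}\}.
$$

Call $j$ *good* if $j\in P$ and $|\mathcal L_j|\ge2^{-k}D_j$. Given $j\in P$, the variable $|\mathcal L_j|$ has mean $2^{1-k}D_j$ and is at most $D_j$. So $j$ is good with probability at least $2^{-k-1}$. For any nonnegative weights on the components, we can therefore fix $P$ so that the good components carry at least a fraction $2^{-k-1}$ of the total.

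Let the variables outside $P$ be independent and uniform. Given these, let the variables in $P$ be conditionally independent. Call a conditional density for such a variable *admissible* if it makes that variable unconditionally uniform. Any choice of admissible densities defines a $d$-copula.

The margins on $B\cup\{j\}$, for $B\in\mathcal L_j$, depend only on the density chosen for $j$. Suppose that each good $j$ has $M_j$ admissible densities, any two of which give copulas more than $2\epsilon$ apart on one of these margins. The choices can be made independently, so

$$
H(\mathcal G,\epsilon)\ge\sum_{j\text{ good}}\log_2M_j.\tag{6}
$$

For $k=2$, Theorem 4 gives $\log_2M_j\gtrsim\psi(D_j/4)\gtrsim\psi(D_j)$. Taking the weights $\psi(D_j)$ completes the proof. ∎

### 5.1. The upper bound

**Theorem 3 (A shared sample with corrections).** *If $\mathcal G$ consists of $q$ pairs on $p$ components, then for every real $D\ge1$,*

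$$
H(\mathcal G,\epsilon)\lesssim(p+q/D)\,\psi(D).
$$

*Proof.* A copula will be described by a sequence of symbols. Each symbol is charged $-\log_2Q(\text{symbol})$, where the probability law $Q$, and whether the description has ended, are determined by the earlier symbols. By Kraft's inequality, at most $2^R$ descriptions cost $R$ or less. It is therefore enough to give each copula a random description that is always accurate and has the stated expected cost.

Integers are charged using $Q_\gamma(0)=1-\gamma$ and $Q_\gamma(z)=\gamma2^{-|z|-1}$ for $z\ne0$, where $0<\gamma\le1/2$. The cost of $z$ is then at most $2\gamma+|z|\log_2(4/\gamma)$.

Let $\mu$ be the measure of the copula, and let $\mu_N$ be the empirical measure of $N$ independent draws from it. To *correct a set $E$ to tolerance $t$* is to record $(\mu(E)-\mu_N(E))/t$, rounded towards zero to an integer $z$. Together with $\mu_N(E)$, this determines $\mu(E)$ to within $t$. Suppose that $E$ does not depend on the sample, and that

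$$
\mu(E)\le s,\qquad t\le s,\qquad Nt^2\ge3s\lambda,\qquad\lambda\ge1.\tag{7}
$$

For integers $r\ge1$, Bernstein's inequality gives

$$
\Pr(|z|\ge r)\le2\exp\Big(-\frac{Nr^2t^2}{2s+2rt/3}\Big)\le2e^{-r\lambda}.
$$

So $\mathbb E|z|\le4e^{-\lambda}$. With $\gamma=e^{-\lambda}$, the correction has expected cost $O(e^{-\lambda/2})$.

Put $\tau=\epsilon\sqrt D$. The aim is to spend $O(\epsilon^{-2}\Psi(\tau))$ per component and $O(\tau^{-2}\Psi(\tau))$ per pair. A pair copula is known when one argument equals 1, so let $u,v\in[0,1)$. Define

$$
E_m=\big[0,2^{-m}\lfloor2^mu\rfloor\big)\times\big[0,2^{-m}\lfloor2^mv\rfloor\big),
$$

regarded as a set in the two components of the pair under discussion.

*Coarse scales.* If $\tau>1$, put $\ell=0$. Then $E_\ell$ is empty and nothing is recorded at this stage.

If $\tau\le1$, let $\ell\ge1$ be the least integer with $\ell2^{-\ell}\le\tau$. Then $\ell2^{-\ell}\ge\tau/2$, so

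$$
\ell\lesssim2-\ln\tau,\qquad\ell2^\ell\le2\ell^2/\tau\lesssim\tau^{-2}\Psi(\tau).\tag{8}
$$

Put $\theta=2^{-\ell}$ and $\eta=\theta/\sqrt D$, so that $\ell\eta\le\epsilon$. Draw one sample of size $N=\lceil12D/\theta\rceil$ and record the first $\ell$ binary digits of every coordinate. By (8), this costs $N\ell\lesssim\epsilon^{-2}\Psi(\tau)$ per component. For each pair, record three further things.

1. *Blocks.* For each dyadic interval $I$ of length at least $\theta$, partition the strip $I\times[0,1)$ into consecutive blocks $I\times J$ of $\mu$-mass at most $\theta$. For $I=[0,1)$, use the dyadic intervals $J$ of length $\theta$. For any other $I$, start with the intervals $J$ of its parent. Merge them greedily from left to right, keeping the mass in the new strip at most $\theta$.

   Two consecutive blocks have total mass above $\theta$, so the strip has at most $3|I|/\theta$ blocks. The merging is specified by one bit per block of the parent. In all there are $O(\ell2^\ell)$ blocks and bits.

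2. *Initial runs of blocks.* In each strip, let $\Delta_r$ be the value of $\mu-\mu_N$ on the first $r$ blocks. Record the increments of $\lfloor\Delta_r/\eta\rfloor$ using $Q_{1/2}$. Each has expected absolute value at most $1+\sqrt{\theta/N}/\eta\le2$. The expected cost is $O(\ell2^\ell)$, and the mass of every initial run is now known to within $\eta$.

3. *Remainders.* The set $E_\ell$ is the disjoint union of at most $\ell$ initial runs and a remainder, which is contained in at most $\ell$ blocks. Correct each of the at most $4^\ell$ possible remainders to tolerance $\ell\eta$. Condition (7) holds with $s=\ell\theta$ and $\lambda=4\ell$. The expected cost is $O(4^\ell e^{-2\ell})=O(1)$.

All these sets are unions of grid squares of side $\theta$, so their $\mu_N$-masses can be computed from the recorded digits. Thus $\mu(E_\ell)$ is known to within $2\ell\eta\le2\epsilon$. By (8), the cost per pair is as required.

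*Fine scales.* Let $M=\max\{\ell,\lceil\log_2(1/\epsilon)\rceil\}$ and $\lambda_0=4\max\{\ln\tau,0\}$. For $\ell<m\le M$, there are at most $4^m$ possible sets $E_m\setminus E_{m-1}$. Each has mass at most $s_m=2^{1-m}$, because the margins are uniform. Put

$$
t_m=\frac{\epsilon}{(m-\ell)^2}\le s_m,\qquad\lambda_m=4m+\lambda_0,\qquad N_m=\Big\lceil\frac{3s_m\lambda_m}{t_m^2}\Big\rceil.
$$

Draw a new sample of size $N_m$ and record $m$ digits of every coordinate. For each pair, correct all these sets to tolerance $t_m$. The cost per component is

$$
\sum_mmN_m\lesssim\epsilon^{-2}(\ell+1)(\ell+1+\lambda_0)2^{-\ell}\lesssim\epsilon^{-2}\Psi(\tau).
$$

By (7), the expected cost per pair is

$$
\lesssim\sum_m4^me^{-2m-\lambda_0/2}\lesssim\min\{1,\tau^{-2}\}\le\tau^{-2}\Psi(\tau).
$$

These scales add an error of at most $\sum_mt_m\le2\epsilon$. Finally, $\mu(E_M)$ is within $2^{1-M}\le2\epsilon$ of the pair copula at $(u,v)$. The total error is at most $6\epsilon$, and replacing $\epsilon$ by $\epsilon/6$ proves the theorem. ∎

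### 5.2. The lower bound

**Theorem 4 (One component against independent ones).** *Let $X_1,\dots,X_D$ be independent and uniform, and let $\epsilon\le2^{-28}$. There is a family of $M$ admissible conditional densities for a further variable $Y$, with $\log_2M\gtrsim\psi(D)$, such that any two give copulas of $(X_i,Y)$ more than $2\epsilon$ apart for some $i$.*

The proof uses the following copulas. Let $\varphi$ and $\varphi^*$ be the 1-periodic functions taking the values $(+1,-1,-1,+1)$ and $(+1,+1,-1,-1)$ on the four quarters of $[0,1)$. The integral $\Phi(x)=\int_0^x\varphi$ is 1-periodic and satisfies $\Phi\varphi^*=|\Phi|$. If $x$ is uniform, then $|\Phi(x)|$ is uniform on $[0,1/4]$.

Fix $m\ge1$. For $0\le a<m$, write $b=m-1-a$ and cut the unit square into $4^{m-1}$ rectangles of size $4^{-a}\times4^{-b}$, said to have *shape $a$*. A *pattern* $\sigma$ assigns a sign to each of the $m4^{m-1}$ rectangles. Let $\sigma_a(x,y)$ be the sign of the shape-$a$ rectangle containing $(x,y)$. For $0\le\rho\le1$ put

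$$
r_a^\sigma(x,y)=\sigma_a(x,y)\varphi(4^ax)\varphi(4^by),\qquad c_{\sigma,\rho}=\prod_{a=0}^{m-1}(1+\rho\,r_a^\sigma).
$$

The function $r_a^\sigma$ depends only on the first $a+1$ base-4 digits of $x$ and the first $b+1$ digits of $y$. It averages to zero over digit $a+1$ of $x$, and also over digit $b+1$ of $y$. Integrating out the digits of either variable from last to first therefore removes the factors one at a time. So $c_{\sigma,\rho}$ is the density of a copula $C_{\sigma,\rho}$.

For independent uniform signs $\xi_i$, let $\kappa_s=\mathbb E|\xi_1+\dots+\xi_s|/s$. The fourth moment of the sum is at most $3s^2$, so Hölder's inequality gives $\kappa_s\ge(3s)^{-1/2}$.

**Lemma 1 (Compatibility).** *For any patterns $\sigma^1,\dots,\sigma^s$ and any $0\le\rho\le\kappa_s$, there is an admissible density, depending only on $X_1,\dots,X_s$, under which $(X_i,Y)$ has copula $C_{\sigma^i,\rho}$ for every $i\le s$.*

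*Proof.* With $\operatorname{sgn}0=0$, take

$$
f(y\mid x)=\prod_{a=0}^{m-1}\Big(1+\frac{\rho}{\kappa_s}\operatorname{sgn}\sum_{i=1}^sr_a^{\sigma^i}(x_i,y)\Big)\ge0.
$$

The factor $\varphi(4^by)$ can be taken outside the sign. Integrating out the digits of $y$ as before gives $\int f\,dy=1$.

Now fix $x_i$ and $y$, and integrate out digit $a+1$ of all the other $x_{i'}$, for $a=m-1,\dots,0$ in turn. At each stage only factor $a$ still depends on these digits, and they make the $r_a^{\sigma^{i'}}$ independent uniform signs. By symmetry, $\mathbb E[\operatorname{sgn}(\xi_1+\dots+\xi_s)\mid\xi_i]=\kappa_s\xi_i$. Factor $a$ thus becomes $1+\rho\,r_a^{\sigma^i}(x_i,y)$. Hence $(X_i,Y)$ has density $c_{\sigma^i,\rho}$, and in particular $Y$ is uniform. ∎

**Lemma 2 (Separation).** *If $\sigma$ and $\sigma'$ differ on at least a quarter of the rectangles and $0\le\rho\le2^{-11}$, then*

$$
\sup|C_{\sigma,\rho}-C_{\sigma',\rho}|\ge2^{-13}\rho\,m4^{-m}.
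$$

*Proof.* Expand the densities and integrate over $[0,u]\times[0,v]$. Complete periods of $\varphi$ contribute nothing, so $r_a^\sigma$ integrates to $4^{1-m}\sigma_a(u,v)\Phi(4^au)\Phi(4^bv)$.

Consider a product of two or more of the functions $r^\sigma$, with least index $a$ and greatest index $a+w$. It equals $\varphi(4^{a+w}x)\varphi(4^by)$ times a sign that is constant on the grid rectangles of size $4^{-a-w}\times4^{-b}$. Its integral is therefore at most $4^{1-m-w}/16$ in absolute value. For given $a$ and $w$, the coefficients of these products sum to $\rho^2(1+\rho)^{w-1}\le\rho^22^{w-1}$. Summing over $a$, $w$ and both patterns, the nonlinear terms contribute at most

$$
\rho^2m4^{1-m}/16\le2^{-15}\rho\,m4^{1-m}.\tag{9}
$$

The linear terms contribute

$$
2\rho\,4^{1-m}\sum_a\mathbf 1\big(\sigma_a(u,v)\ne\sigma'_a(u,v)\big)\,\sigma_a(u,v)\Phi(4^au)\Phi(4^bv).\tag{10}
$$

Draw $(u,v)$ from the density $\prod_a\big(1+\sigma_a(u,v)\varphi^*(4^au)\varphi^*(4^bv)\big)$. As before, $u$ and $v$ are each uniform. Moreover, each rectangle of shape $a$ has probability equal to its area. To see this, integrate over the rectangle, first removing the factors of index at least $a$ with the free digits of $u$, and then the others with the free digits of $v$.

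Almost surely no factor vanishes, so $\sigma_a\Phi(4^au)\Phi(4^bv)=|\Phi(4^au)\Phi(4^bv)|$ for every $a$. With probability at least $7/8$, both $|\Phi(4^au)|$ and $|\Phi(4^bv)|$ are at least $1/64$. If the patterns differ on a fraction $\pi_a$ of the shape-$a$ rectangles, the $a$th summand in (10) thus has mean at least $2^{-12}(\pi_a-1/8)$.

Since $\sum_a\pi_a\ge m/4$, expression (10) is at least $2^{-14}\rho\,m4^{1-m}$ at some point. Subtracting (9) proves the lemma. ∎

*Proof of Theorem 4.* Put $\tau=\epsilon\sqrt D$ and distinguish three cases.

Suppose that $\tau\le2^{-28}$. Let $m\ge1$ be the largest integer with $m4^{-m}\ge2^{26}\tau$. Then $4^m\gtrsim m/\tau$ and $m\gtrsim2-\ln\tau$. A list of $D$ patterns consists of $\nu=Dm4^{m-1}$ signs. By Hoeffding's inequality, a Hamming ball of radius $\nu/4$ contains at most a fraction $e^{-\nu/8}$ of all lists. Greedy selection therefore gives at least $e^{\nu/8}$ lists that differ pairwise in at least $\nu/4$ places.

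Realise each list by Lemma 1 with $\rho=2^{-11}D^{-1/2}$. For any two lists, some pair of corresponding patterns satisfies Lemma 2. Their copulas are at least $2^{-24}m4^{-m}/\sqrt D\ge4\epsilon$ apart. Finally, $\nu\gtrsim Dm^2/\tau\gtrsim\psi(D)$.

Suppose that $2^{-28}<\tau\le1$. Apply the first case to only $\lfloor2^{-56}\epsilon^{-2}\rfloor\ge1$ of the variables. This gives $\log_2M\gtrsim\epsilon^{-2}\gtrsim\psi(D)$.

Suppose that $\tau>1$. Put $s=\lfloor(64\epsilon)^{-2}\rfloor$. For each choice of $s$ variables, apply Lemma 1 with $m=1$, positive patterns and $\rho=\kappa_s$. At $(1/4,1/4)$, the copula of $(X_i,Y)$ equals $(1+\kappa_s)/16$ if $i$ was chosen and $1/16$ otherwise. As $\kappa_s/16>2\epsilon$, we may take

$$
M=\binom Ds\ge(4096\,\tau^2)^s.
$$

Thus $\log_2M\gtrsim\epsilon^{-2}(1+\ln\tau)$. ∎

## 6. Higher dimensional copulas

Theorem 1 holds for every fixed $k$. The next result shows that it is always optimal up to logarithmic factors.

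**Theorem 5 (Lower bound for $k$-variate margins).** *For every family $\mathcal G$ of $k$-element sets and every $\epsilon\le9^{-k}$, we have $H(\mathcal G,\epsilon)\gtrsim W$.*

*Proof.* Fix a good component $j$ in the reduction leading to (6), and call its variable $Y$. Keep $D=\min\{|\mathcal L_j|,\lfloor9^{-2k}\epsilon^{-2}\rfloor\}$ of the sets $B\in\mathcal L_j$. For $i\notin P$, let $\xi_i=2\cdot\mathbf 1(X_i\le1/2)-1$, and put $\xi_B=\prod_{i\in B}\xi_i$. The $\xi_B$ are orthonormal and have mean zero.

The inequality of Bonami (1970) states that a polynomial $F$ of degree $k-1$ in independent uniform signs has $\|F\|_4\le3^{(k-1)/2}\|F\|_2$. By Hölder's inequality, $\|F\|_1\ge3^{1-k}\|F\|_2$.

Put $\rho=3^{1-k}/\sqrt D$. For any signs $\sigma_B$, the Cauchy–Schwarz inequality now shows that the functional $\sum_B\alpha_B\xi_B\mapsto\rho\sum_B\sigma_B\alpha_B$ has norm at most 1 with respect to $\|\cdot\|_1$. By the Hahn–Banach theorem, it is represented by a function of the $\xi_i$ bounded by 1. Subtracting the mean and halving gives a function $G_\sigma$ with

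$$
|G_\sigma|\le1,\qquad\mathbb EG_\sigma=0,\qquad\mathbb E[G_\sigma\xi_B]=\rho\sigma_B/2.
$$

Cut $[0,1)$ into $r=\lfloor9^{-k}/(\epsilon\sqrt D)\rfloor\ge1$ equal intervals $J$. Let $h_J$ be $+1$ on the left half of $J$, $-1$ on the right half, and zero elsewhere. Each of the $2^{rD}$ arrays of signs $(\sigma^J_B)$ gives an admissible density

$$
f(y\mid x)=1+\sum_Jh_J(y)\,G_{\sigma^J}(x),\qquad\text{with}\qquad\mathbb E[\xi_Bh_J(Y)]=\frac{\rho\,\sigma^J_B}{2r}.
$$

This expectation is a fixed linear combination of values of $C_{B\cup\{j\}}$, whose coefficients have absolute sum at most $4\cdot3^{k-1}$. Distinct arrays therefore give copulas at least $9^{1-k}/(4r\sqrt D)>2\epsilon$ apart. Since $rD\gtrsim\min\{\sqrt{D_j}/\epsilon,\epsilon^{-2}\}$, the theorem follows from (6), with these minima as the weights. ∎

By (2), every summary with error $\epsilon\le9^{-k}/4$ thus needs $\Omega(W)$ bits once the stream is as long as in Sec. 2.1.

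## 7. Comparison with existing summaries

The table shows the space-memory for some natural families, with logarithmic factors suppressed. The last column is attained by the algorithm in Sec. 3.

| Required margins | One optimal summary each | Random sample | Optimum |
|---|---|---|---|
| First tree of a fixed vine | $d/\epsilon$ | $d/\epsilon^2$ | $d/\epsilon$ |
| Each component in $D$ pairs | $dD/\epsilon$ | $d/\epsilon^2$ | $\min\{d\sqrt D/\epsilon,\ d/\epsilon^2\}$ |
| All pairs | $d^2/\epsilon$ | $d/\epsilon^2$ | $\min\{d^{3/2}/\epsilon,\ d/\epsilon^2\}$ |
| All $k$-element sets | $d^k/\epsilon$ | $d/\epsilon^2$ | $\min\{d^{(k+1)/2}/\epsilon,\ d/\epsilon^2\}$ |

Keeping separate summaries, as in Gregory (2018), thus has the right dependence on $d$ when the tree is fixed in advance. When all pairs are required, the saving cannot be obtained just by choosing the sample more carefully.

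**Theorem 6 (Lower bound for weighted subsets).** *Let $d\ge2$ and $\epsilon\le1/32$. There is a data set in $\mathbb R^d$ such that every weighted subset reproducing all its bivariate distribution functions to within $\epsilon$ has $\Omega(\min\{d/\epsilon,\epsilon^{-2}\})$ points.*

*Proof.* Let $M$ be the largest power of two not exceeding $\min\{d/2,1/(32\epsilon)\}$. Let $T$ be an $M\times M$ Hadamard matrix, and put $r=\lfloor1/(32\epsilon M)\rfloor$. Take $rM^2$ points indexed by $(b,x,y)$, with $1\le b\le r$ and $1\le x,y\le M$. For $i,j\le M$, component $i$ equals $3b+T_{xi}$ and component $M+j$ equals $3b+T_{yj}$. The other components are arbitrary, and ties are broken by small perturbations.

Let $e_{bxy}$ be the weight given to a point minus $1/(rM^2)$. For each $b,i,j$, the sum $\sum_{x,y}e_{bxy}T_{xi}T_{yj}$ is a combination of errors of one bivariate distribution function, with coefficients of absolute sum 16. Orthogonality of $T$ then gives $\sum_{x,y}e_{bxy}^2\le256\epsilon^2$ for every $b$.

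If half of the points were omitted, this sum would be at least $1/(2r^2M^2)\ge512\epsilon^2$ for some $b$. So more than $rM^2/2\gtrsim M/\epsilon$ points are kept. ∎

For $\epsilon\le1/d$, such a subset occupies $\Omega(d^2/\epsilon)$ words. The joint summary occupies $O(d^{3/2}\epsilon^{-1}L^{10})$.

## 8. Conclusion

The number of bits needed for any prescribed collection of pair copulas is given by (1), up to an absolute constant factor. Apart from logarithms, a component that occurs in $D$ margins costs $\min\{\sqrt D/\epsilon,1/\epsilon^2\}$, for margins of any fixed dimension. A shared sample with coarse corrections attains this cost deterministically in one pass.

The constant-factor upper bound concerns storage and uses the whole distribution. The streaming algorithm loses a power of $\log(d\bar n)$, which has not been optimised, and its practical performance has not been tested. Conditional copulas in the higher trees of a vine are not covered, since they are not controlled by uniform approximation of margins.

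## Appendix A. Details of the operations

### A.1. Choosing the signs

A combine has at most $M=(d\bar n)^k$ nonempty cells. Put $\beta^2=2\ln(4M)\lesssim L$. For independent uniform signs,

$$
\mathbb E\sum_X\cosh\big(\beta\chi(X)/\sqrt{|X|}\big)\le Me^{\beta^2/2}.
$$

Fix the signs one at a time without increasing the conditional expectation. This expectation is an explicit sum of products of hyperbolic cosines. Allowing an overall factor of 2 for rounding, every cell then satisfies

$$
\beta|\chi(X)|/\sqrt{|X|}\le\ln(4M)+\beta^2/2=\beta^2,
$$

which is (5). If more than half of the signs are positive, reverse them all.

### A.2. The subsummaries

A subsummary has its own buffers, in which a point at level $h$ has weight $2^h$. An incoming point is placed at the levels given by the binary expansion of its weight. A query at $z$ returns the stored weight $\le z$.

Whenever a buffer has at least $K'$ points, remove $K'$ of them and form their cells as in Sec. 3.2.2, breaking ties arbitrarily. If the total weight received is $\omega$, this only happens when $K'\le\omega$. In Sec. 4 we have $\log(2+\omega)\lesssim L$. So there are $O(L)$ levels, and each point lies in $O(L^k)$ cells.

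The theorem of Beck and Fiala (1981) states that if each point lies in at most $t$ sets, then signs can be found in polynomial time whose sum over every set is less than $2t$ in absolute value. Apply it to the cells, as in Beck (1981). By (4), the signs of the points $\le z$ sum to $O(L^{2k})$ for every $z$. Move the smaller sign class up one level and discard the other.

At level $h$, this changes any query by $O(2^hL^{2k})$. The total weight ever entering a level is at most $\omega$, so the operation occurs there at most $\omega/(2^hK')$ times. Summing over the levels bounds the error by $O(L^{2k+1}\omega/K')$. The subsummary occupies $O(LK')$ words.
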